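# Decentralized Bisimilarity Control of Discrete Event Systems with Petri Net and Pushdown Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Sun, Lin and Chen for decentralized bisimilarity supervisors determinizes the specification. Petri nets and pushdown automata cannot be determinized in general, and we ask whether the existence of supervisors can still be decided. Models have no silent transitions, and supervisors are deterministic with unrestricted memory. For a finite nondeterministic plant and a labeled Petri net specification, the problem is decidable and Ackermann-complete in the conjunctive, disjunctive and general architectures. This extends to Petri net plants given with a finite automaton of which they are a deterministic restriction. For a finite plant and a pushdown specification, we classify the patterns of observation and control that allow uncontrollable events seen by all supervisors. The problem is decidable exactly when each controllable event has a controller that sees this event and everything seen by any controlling supervisor. For both classes of specifications, replacing bisimilarity by language or simulation equivalence makes the problem undecidable, even for a one-state plant and one fully observing supervisor.

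## 1. INTRODUCTION

In decentralized control, several supervisors observe different parts of a plant, and a fusion rule combines their decisions. Rudie and Wonham (1992) characterized the languages achievable under conjunctive fusion, and Yoo and Lafortune (2002) treated the disjunctive and general architectures. When the plant is nondeterministic, one may also prescribe its branching behavior. Zhou and Kumar (2011) studied how one deterministic supervisor can enforce bisimilarity, and Sun, Lin and Chen (2011) solved the decentralized problem for all three architectures. Their characterization adds a marking condition and the requirement $G\|det(R)\cong R$ to controllability and co-observability, where $G$ is the plant and $R$ the specification.

Requirements on unbounded buffers or nested tasks lead to infinite-state specifications. Language control has been studied for Petri nets (Sreenivas, 1993; Giua and DiCesare, 1995) and for pushdown automata (Griffin, 2006; Masopust, 2012), with decision procedures for deterministic models. For deterministic pushdown specifications, Griffin (2010) gave a decidable sufficient condition for observability. In verification, bisimilarity of Petri nets is undecidable. It is decidable when one net is deterministic up to bisimilarity (Jančar, 1995) or finite-state (Jančar and Moller, 1995). Bisimilarity of pushdown automata is decidable (Sénizergues, 2005). These results do not decide $G\|det(R)\cong R$. Both sides may be infinite and nondeterministic, and $det(R)$ need not belong to the class of $R$.

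Sun et al. observe that language equivalence is easier to achieve than bisimilarity. We ask which is easier to *decide* when $R$ is infinite. It turns out that the extra requirement on $det(R)$ helps. It can be tested without constructing $det(R)$, and once it holds, it gives an effective description of the strings that $R$ forbids. To our knowledge, this question has not been considered before.

The paper makes three contributions, all for deterministic supervisors and models without silent transitions. Firstly, for finite plants and Petri net specifications, decentralized bisimilarity control is Ackermann-complete in all three architectures (Theorem 2). The theorem also covers net plants given with a finite *skeleton* (Definition 1). Its case without controllable events contains both decidable cases of net bisimilarity mentioned above. Secondly, for finite plants and pushdown specifications, we determine which patterns of observation and control are decidable, assuming that uncontrollable events seen by all supervisors are available (Theorem 3). Thirdly, for both classes, control is undecidable for every equivalence between simulation equivalence and language equivalence (Theorem 4).

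The closest technique is that of Czerwiński and Hofman (2022), who use regular lookahead to decide inclusion in unambiguous and boundedly ambiguous nets. Here the ambiguity may be unbounded, and the lookahead comes from the plant.

Sections 2 and 3 fix the notation and the problem. Section 4 develops a criterion that avoids determinization, and Sections 5 and 6 apply it to nets and pushdown automata. Section 7 treats coarser equivalences, Section 8 gives an example, and Section 9 concludes.

## 2. Preliminary

An automaton $G=(X,\Sigma,\alpha,x_0,X_m)$ has a possibly infinite state set $X$, a finite event set $\Sigma$, finite successor sets $\alpha(x,\sigma)$, an initial state $x_0$ and marked states $X_m$. The strings executable from $x$ form $L(x)$, and $L(G)=L(x_0)$. The product $\|$ synchronizes on all events and marks the pairs of marked states. For a language $M$, let $M/s=\{w\mid sw\in M\}$.

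Bisimilarity, denoted by $\cong$, is required to respect marking. Its approximants are defined as follows. We have $x\cong_0 q$ if both states are marked or neither is. We have $x\cong_{k+1}q$ if $x\cong_0 q$ and every step of either state is matched by an equally labeled step of the other, with targets related by $\cong_k$. Since branching is finite, $\cong$ is the intersection of the relations $\cong_k$.

Let $M$ be nonempty and prefix-closed. The *restriction* $x|M$ is a state that is marked if and only if $x$ is, with transitions
$$x|M\xrightarrow{\sigma}x'|(M/\sigma)\qquad\text{for }\sigma\in M,\ x'\in\alpha(x,\sigma).$$
The following facts are immediate.

- **(R1)** $L(x|M)=L(x)\cap M$. If $L(x)\cap M=L(x)\cap M'$, then $x|M\cong x|M'$.
- **(R2)** If $q\cong x|M$, then $q|M'\cong x|(M\cap M')$.

**Definition 1.** Write $q\sqsubseteq x$ if $q\cong x|L(q)$. By (R1), this holds if and only if $q\cong x|M$ for some $M$. A finite automaton with initial state $y_0$ is a *skeleton* of an automaton with initial state $q_0$ if $q_0\sqsubseteq y_0$.

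A finite automaton $F$ is its own skeleton. It is also a skeleton of $F\|N$ whenever $N$ is deterministic with all states marked.

A *net* is a labeled Petri net without silent transitions, viewed as an automaton on its markings $\mathbb N^d$. A subset of $\mathbb N^d$, or a function on it, has *threshold* $b$ if it depends only on the marking with each entry truncated at $b$. The marked states of a net form a given threshold set. This covers finite sets, upward-closed sets and $\mathbb N^d$. Finite automata can be viewed as nets, and products of nets are nets.

A *net language* consists of the labels of the firing sequences from an initial marking to a threshold set. In this definition only, silent transitions are allowed. We use two known facts.

- Net languages include the regular languages and are closed under union, intersection and rational transductions, by constructions of elementary cost (see Hack, 1976).
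- Their emptiness reduces to Petri net reachability, which is Ackermann-complete (Leroux and Schmitz, 2019; Czerwiński and Orlikowski, 2021; Leroux, 2021).

A *pushdown automaton* has finitely many rules $pZ\xrightarrow{\sigma}p'\eta$ with $\sigma\in\Sigma$, and a bottom symbol that is never removed. Its states consist of a control state and a stack, and marking depends on the control state. The *head* of a state is its control state together with its top symbol.

## 3. Problem Formulation

Let $G=(X,\Sigma,\alpha,x_0,X_m)$ be the plant, $R=(Q,\Sigma,\delta,q_0,Q_m)$ the specification, and $K=L(R)$. Supervisor $i\in\{1,\dots,n\}$ observes $\Sigma_{oi}$ through the projection $P_i$ and controls $\Sigma_{ci}$. The *controllers* of $\sigma$ form the set $I(\sigma)=\{i\mid\sigma\in\Sigma_{ci}\}$. Events without a controller form $\Sigma_{uc}$, and the other events are partitioned into $\Sigma_{ce}$ and $\Sigma_{cd}$.

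A local supervisor is a map $\psi_i:\Sigma_{oi}^*\to2^{\Sigma_{ci}}$. Equivalently, it is a deterministic, possibly infinite automaton with a decision map. Sun et al. (2011) allow this automaton to be partial. We take it to be total, so that events are disabled only through the fusion rule, as in Yoo and Lafortune (2002).

After a string $s$, an event $\sigma$ is *enabled* if

- $\sigma\in\Sigma_{uc}$, or
- $\sigma\in\Sigma_{ce}$ and $\sigma\in\psi_i(P_i(s))$ for all $i\in I(\sigma)$, or
- $\sigma\in\Sigma_{cd}$ and $\sigma\in\psi_i(P_i(s))$ for some $i\in I(\sigma)$.

This is the general architecture. It is conjunctive if $\Sigma_{cd}=\emptyset$ and disjunctive if $\Sigma_{ce}=\emptyset$. Let $E$ consist of the strings in which every event is enabled after the preceding prefix. The supervised system is $x_0|E$, and the *decentralized bisimilarity control problem* is the following.

*Given $G$, $R$ and the event sets above, are there local supervisors such that $x_0|E\cong q_0$?*

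We restate the characterization of Sun et al. in a form valid for arbitrary state sets. Put
$$K_\sigma^+=\{s\mid s\sigma\in K\},\qquad K_\sigma^-=\{s\in K\mid s\sigma\in L(G)\setminus K\}.$$

**Proposition 1.** *Supervisors exist if and only if the following conditions hold.*

- **(B)** $q_0\sqsubseteq x_0$.
- **(C)** $K_\sigma^-=\emptyset$ *for all* $\sigma\in\Sigma_{uc}$.
- **(O)** $K_\sigma^-\cap\bigcap_{i\in I(\sigma)}P_i^{-1}P_i(K_\sigma^+)=\emptyset$ *for all* $\sigma\in\Sigma_{ce}$, *and the same holds with $+$ and $-$ exchanged for all* $\sigma\in\Sigma_{cd}$.

**Proof.** By (R1), $x_0|E\cong q_0$ if and only if (B) holds and $L(G)\cap E=K$. Under (B) we have $K\subseteq L(G)$. The equality then says that each $\sigma$ is enabled after all strings of $K_\sigma^+$ and disabled after all strings of $K_\sigma^-$.

For $\sigma\in\Sigma_{uc}$ this is (C). For $\sigma\in\Sigma_{ce}$, every controller $i$ must enable $\sigma$ on $P_i(K_\sigma^+)$. The best choice is to enable it nowhere else, and this succeeds exactly under (O). Dually, for $\sigma\in\Sigma_{cd}$, controller $i$ disables $\sigma$ exactly on $P_i(K_\sigma^-)$. ∎

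Condition (B) combines $G\|det(R)\cong R$ with the marking condition of Sun et al. Conditions (C) and (O) are controllability and co-observability.

## 4. Finite Skeletons

In this section $R$ is arbitrary and $F=(Y,\Sigma,\beta,y_0,Y_m)$ is finite. We characterize when $F$ is a skeleton of $R$. For a string $w$ and a set $B\subseteq Y$, put
$$A(w)=\{y\in Y\mid w\in L(y)\},\qquad \sigma\cdot B=\{y\in Y\mid\beta(y,\sigma)\cap B\ne\emptyset\}.$$
Then $A(\epsilon)=Y$ and $A(\sigma w)=\sigma\cdot A(w)$, so each set $A^{-1}(B)$ is regular. These sets are a version of the atoms of Brzozowski and Tamm (2014). The *type* of $q\in Q$ is
$$T(q)=\{A(w)\mid w\in L(q)\}.$$
We also put
$$T_\sigma(q)=\bigcup_{q'\in\delta(q,\sigma)}T(q')=\{A(w)\mid\sigma w\in L(q)\}.$$

**Definition 2.** $R$ is *coherent* if, for all strings $s,w$ and all $q\in\delta(q_0,s)$,
$$sw\in K\ \text{ and }\ A(w)\in T(q)\quad\Longrightarrow\quad w\in L(q).$$

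In a coherent automaton, a single run can show that a string lies outside $K$. To make this precise, define
$$H=\{w\mid A(w)\notin T(q_0)\}\ \cup\ \{s\sigma w\mid\exists q\in\delta(q_0,s):\ A(\sigma w)\in T(q),\ A(w)\notin T_\sigma(q)\}.\tag{1}$$

**Lemma 1.** *$R$ is coherent if and only if $H\cap K=\emptyset$. In that case $H=\Sigma^*\setminus K$.*

**Proof.** We claim that $q\in\delta(q_0,s)$, $A(w)\in T(q)$ and $sw\notin H$ together imply $w\in L(q)$. This is trivial for $w=\epsilon$. If $w=\sigma v$, then $s\sigma v\notin H$ gives $A(v)\in T_\sigma(q)$. Thus some $q'\in\delta(q,\sigma)$ has $A(v)\in T(q')$, and $v\in L(q')$ by induction on the length. This proves the claim.

Taking $s=\epsilon$ and using the first part of (1), we get $\Sigma^*\setminus H\subseteq K$. The claim also shows that $H\cap K=\emptyset$ implies coherence.

Conversely, let $R$ be coherent. The first part of (1) is disjoint from $K$. If $s\sigma w\in K$ belonged to the second part with witness $q$, coherence would give $\sigma w\in L(q)$. Then $A(w)\in T_\sigma(q)$, a contradiction. ∎

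**Definition 3.** A relation $\phi\subseteq Q\times Y$ is a *certificate* if it contains $(q_0,y_0)$ and every $(q,y)\in\phi$ with $q$ reachable satisfies the following.

1. $q\in Q_m$ if and only if $y\in Y_m$.
2. For each event $\sigma\in L(q)$, every $q'\in\delta(q,\sigma)$ has a partner $y'\in\beta(y,\sigma)$, and every $y'\in\beta(y,\sigma)$ has a partner $q'\in\delta(q,\sigma)$. Here $q'$ and $y'$ are partners if $(q',y')\in\phi$ and
$$T(q')=\{B\in T_\sigma(q)\mid y'\in B\}.\tag{2}$$

**Theorem 1.** *$F$ is a skeleton of $R$ if and only if $R$ is coherent and has a certificate. In that case $\sqsubseteq$ is a certificate.*

**Proof.** (Necessity) Every $q\in\delta(q_0,s)$ is bisimilar to $y|(K/s)$ for some $y$, so $L(q)=L(y)\cap K/s$. Hence every member of $T(q)$ contains $y$. If $A(w)\in T(q)$ and $sw\in K$, then $w\in L(y)\cap K/s=L(q)$. Thus $R$ is coherent.

Now let $q\sqsubseteq y$. The two states are equally marked. For $\sigma\in L(q)$, bisimilarity matches their $\sigma$-successors in pairs with $q'\cong y'|(L(q)/\sigma)$. For such a pair, $q'\sqsubseteq y'$ and
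$$L(q')=L(y')\cap L(q)/\sigma.\tag{3}$$
Applying $A$ to both sides gives (2).

(Sufficiency) Let $q\in\delta(q_0,s)$ and $q'\in\delta(q,\sigma)$. We first show that (2) implies (3). If $w\in L(q')$, then $\sigma w\in L(q)$, and (2) gives $y'\in A(w)$. Conversely, let $w\in L(y')$ and $\sigma w\in L(q)$. Then $A(w)\in T(q')$ by (2), and $s\sigma w\in K$. Coherence gives $w\in L(q')$.

Given a certificate $\phi$, relate $q$ to $y|M$ whenever $q$ is reachable, $(q,y)\in\phi$ and $L(y)\cap M=L(q)$. Since $\phi$ matches every step from a reachable state, $K\subseteq L(y_0)$. So $q_0$ is related to $y_0|K$.

Related states are equally marked and can execute the same events. For partners $q'$ and $y'$, the inclusion $L(y')\subseteq L(y)/\sigma$ and (3) give
$$L(y')\cap M/\sigma=L(y')\cap L(q)/\sigma=L(q').$$
So $q'$ is related to $y'|(M/\sigma)$, and the relation is a bisimulation. ∎

## 5. Petri Net Specifications

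For nets, no restriction on the architecture is needed.

**Theorem 2.** *Let $G$ and $R$ be nets. In each of the three architectures, the decentralized bisimilarity control problem is decidable and Ackermann-complete under either of the following assumptions:*

- *(a) a skeleton of $G$ is given, as is the case when $G$ is finite;*
- *(b) $R$ is given as $F\|N$, with $F$ finite and $N$ a deterministic net with all states marked.*

*When supervisors exist, algorithms computing their decisions can be constructed.*

The main step is to find a certificate that has a threshold. We use an auxiliary game.

A *game* over a net has a finite set $C$ of positions. Each position has a set of *options*, and each option is a set of pairs $(t,c')$ of a transition and a position. A *winning tree* is a finite tree labeled by pairs $(c,q)\in C\times\mathbb N^d$, in which every node $(c,q)$ selects an option of $c$. For each $(t,c')$ in that option, $t$ must fire from $q$ to some $q'$, and the node has a child $(c',q')$. Leaves therefore select the empty option. A pair *wins* if it labels the root of a winning tree. The height of a tree is the largest number of nodes on a branch.

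Let $m\ge1$ bound the arc weights, and put
$$\ell_0=|C|,\qquad\ell_{j+1}=|C|(m\ell_j)^{j+1}+\ell_j.$$
The next lemma is the argument of Rackoff (1978), in the alternating form used by Courtois and Schmitz (2014).

**Lemma 2.** *Over a net with $d$ places, every winning pair has a winning tree of height at most $\ell_d$.*

**Proof.** For $d=0$, remove repetitions of labels along branches. For $d=j+1$, take a winning tree, and consider each topmost node at which some place holds at least $m\ell_j$ tokens. Its label still wins when that place is deleted, by induction with height at most $\ell_j$. This short tree remains valid when the place is restored, because the place holds enough tokens for $\ell_j$ firings. Substitute it for the old subtree.

The nodes outside the substituted trees have at most $|C|(m\ell_j)^{j+1}$ distinct labels. Removing repetitions among them along branches gives the bound. ∎

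Fix a net $R$ with $d$ places and a finite automaton $F$. Let $\ell$ be the number $\ell_d$ for $|C|=2^{|Y|}+|Y|^2+1$. It is elementary in the size of the input.

**Lemma 3.**

*(i) For every marking $q$, $T(q)=\{A(w)\mid w\in L(q),\ |w|<\ell\}$.*

*(ii) If $F$ is a skeleton of $R$, then for all reachable $q$ and all $y\in Y$, we have $q\sqsubseteq y$ if and only if $q\cong_\ell y|L(q)$.*

**Proof.** (i) Take the subsets of $Y$ as positions. Give $Y$ the empty option, and give $\sigma\cdot B$ the option $\{(t,B)\}$ for each transition $t$ labeled $\sigma$. Then $(B,q)$ has a winning tree of height $k+1$ exactly when some $w\in L(q)$ of length $k$ has $A(w)=B$. Apply Lemma 2.

(ii) Take the pairs $(y,z)\in Y^2$ and a symbol $\top$ as positions. The position $\top$ and all differently marked pairs have the empty option. For each $\sigma$ and each $y'\in\beta(y,\sigma)$, the position $(y,z)$ has the following options:

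- if $\beta(z,\sigma)=\emptyset$, all sets $\{(t,\top)\}$ with $t$ labeled $\sigma$;
- otherwise, all sets $\{(t_{z'},(y',z'))\mid z'\in\beta(z,\sigma)\}$ with every $t_{z'}$ labeled $\sigma$.

It also has the symmetric options for each $z'\in\beta(z,\sigma)$, with the order of the pair retained. This is the bisimulation game on $F$, except that the attacker must also fire an equally labeled transition of $R$, chosen after the defender's answer. We establish three facts.

Firstly, a winning tree of height at most $k$ for $((y,z),q)$ implies $y|M\not\cong_k z|M$ for every prefix-closed $M\supseteq L(q)$. This follows by induction on $k$, because a step $q\xrightarrow{\sigma}q'$ gives $\sigma\in M$ and $M/\sigma\supseteq L(q')$.

Secondly, $((y,z),q)$ wins if some $w\in L(q)\cap L(y)$ lies outside $L(z)$. The attacker follows fixed runs on $w$ from $q$ and $y$, and every sequence of answers from $z$ gets stuck.

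Thirdly, $((y,z),q)$ wins if $q\sqsubseteq z$ and $y|L(q)\not\cong_k z|L(q)$ for some $k$. We use induction on $k$. If $y$ and $z$ are differently marked, the empty option wins. Otherwise there are an event $\sigma\in L(q)$ and a $\sigma$-step on one side such that every answer gives a pair $(y',z')$ with
$$y'|M\not\cong_{k-1}z'|M,\qquad\text{where }M=L(q)/\sigma.$$
If there is no answer, an option leading to $\top$ wins. Otherwise, for each such pair we need some $q'\in\delta(q,\sigma)$ for which $((y',z'),q')$ wins.

*Case 1: some $w\in M\cap L(y')$ lies outside $L(z')$.* Choose $q'$ with $w\in L(q')$ and use the second fact.

*Case 2: $M\cap L(y')\subseteq L(z')$.* Since $q\sqsubseteq z$, we can choose $q'\cong z'|M$. Then $q'\sqsubseteq z'$ and $L(q')=M\cap L(z')$. Thus $L(q')$ and $M$ have the same intersection with $L(z')$, and also with $L(y')$. By (R1), $y'|L(q')\not\cong_{k-1}z'|L(q')$, and the induction hypothesis applies.

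Now let $q$ be reachable with $q\cong_\ell y|L(q)$. Since $F$ is a skeleton, $q\sqsubseteq z$ for some $z$, and so $y|L(q)\cong_\ell z|L(q)$. By the first fact and Lemma 2, $((y,z),q)$ does not win. By the third fact, $y|L(q)\cong z|L(q)\cong q$. The converse implication is trivial. ∎

**Proposition 2.** *Whether a finite automaton $F$ is a skeleton of a net $R$ can be decided in elementary time with a reachability oracle. If it is, then $\Sigma^*\setminus L(R)$ is a net language, constructible in elementary time.*

**Proof.** Let $b$ be a threshold of $Q_m$. Markings that agree after truncation at $b+mk$ have the same firing sequences of length at most $k$, and these end in equally marked states. By Lemma 3(i), the functions $T$ and $T_\sigma$ therefore have threshold $b'=b+m(\ell+1)$. They can be tabulated by enumerating firing sequences.

For $\sigma\in\Sigma$ and $B\subseteq Y$, let $L_{\sigma,B}$ be the net language of strings that lead $R$ to the threshold set $\{q\mid\sigma\cdot B\in T(q),\ B\notin T_\sigma(q)\}$. By (1), $H$ is the union of a regular language and the languages $L_{\sigma,B}\,\sigma\,A^{-1}(B)$. So $H$ is a net language. By Lemma 1, one emptiness test decides coherence, and under coherence $H$ is the required complement.

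Next consider $\phi=\{(q,y)\mid q\cong_\ell y|L(q)\}$. Call $q$ bad if some $(q,y)\in\phi$ violates item 1 or 2 of Definition 3. This depends only on the behavior of $q$ up to depth $\ell+1$, so the bad markings form a computable set with threshold $b'$. The relation $\phi$ is a certificate exactly when $(q_0,y_0)\in\phi$ and no bad marking is reachable.

Accept if $R$ is coherent and $\phi$ is a certificate. Acceptance is correct by Theorem 1. Conversely, if $F$ is a skeleton, then $\phi$ agrees with $\sqsubseteq$ on reachable markings by Lemma 3(ii). Both tests then succeed by Theorem 1. ∎

**Proof of Theorem 2.** We first decide (B) and, if it holds, obtain $\Sigma^*\setminus K$ as a net language.

Under (a), let $F$ be the given skeleton of $G$. By (R2), $x_0|K\cong y_0|(L(G)\cap K)$. Hence (B) holds if and only if $K\subseteq L(G)$ and $F$ is a skeleton of $R$. Proposition 2, applied to $G$, turns the inclusion into an emptiness test. Applied to $R$, it decides the second condition and supplies the complement of $K$.

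Under (b), let $D$ be the product of $N$ with the subset automaton of $F$, with all states marked. It is a deterministic net generating $K$. It has a one-state skeleton, so Proposition 2 supplies the complement of $K$. The net $R'=G\|D$ is bisimilar to $x_0|K$, whereas $q_0\cong y_0|K$. Hence (B) holds if and only if $F$ is a skeleton of $R'$ and $K\subseteq L(R')$. Proposition 2 decides the first condition and then turns the second into an emptiness test.

In both cases $K_\sigma^+$ and $K_\sigma^-$ are now net languages, so (C) and (O) are emptiness tests. The whole reduction to reachability takes elementary time, which gives the upper bound. The supervisors in the proof of Proposition 1 only test whether an observation lies in $P_i(K_\sigma^+)$ or $P_i(K_\sigma^-)$. These are again emptiness tests.

For the lower bound, take a reachability instance. Label every transition by $a$, add an always enabled $a$-transition without effect, and mark all states except the target. Pair this net with a single marked state carrying an $a$-loop. Both generate $a^*$. Whichever is taken as the plant, supervisors exist if and only if the target is unreachable. ∎

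**Remark 1.** Without controllable events the problem asks whether $G\cong R$. Thus assumptions (a) and (b) cannot both be dropped (Jančar, 1995). Theorem 2 also shows that bisimilarity is decidable between an arbitrary net and a net with a skeleton. If a skeleton is only known to exist, Proposition 2 finds one by enumeration. Nets that are deterministic up to bisimilarity, with all states marked, have a one-state skeleton, and finite automata are their own skeletons. These are the cases of Jančar (1995) and of Jančar and Moller (1995).

## 6. Pushdown Specifications

For pushdown specifications, decidability depends on who observes and controls what. The *kind* of an event consists of its set of observers, its set of controllers and, if it is controllable, its fusion rule.

**Definition 4.** A *pattern* $\Pi$ is a set of kinds for $n$ supervisors that contains the kind observed by all and controlled by none. The *view* of a supervisor is the set of kinds in $\Pi$ that it observes. Let $V$ be the union of the views of the supervisors that control some kind in $\Pi$. The pattern is *centralized* if every controllable kind belongs to $V$ and has a controller with view $V$.

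**Theorem 3.** *Fix a pattern $\Pi$. Consider the decentralized bisimilarity control problem for finite plants, pushdown specifications and arbitrary finite alphabets whose events have kinds in $\Pi$. It is decidable if and only if $\Pi$ is centralized. In the other cases it is undecidable even for deterministic $G$ and $R$ with all states marked.*

A *lookahead language* is a language presented as $g^{-1}(D)$, with $g$ a rational partial function and $D$ deterministic context-free. Rational functions compose, so this class is effectively closed under their inverse images. We use two effective results from Eilenberg (1974, Chapter IX).

- On nonempty inputs, every rational function is realized by an unambiguous transducer that reads one letter per transition.
- For a morphism $P$ and a regular language $L$, some regular $L'\subseteq L$ is mapped bijectively onto $P(L)$. This is the cross-section theorem.

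The next lemma follows the idea of Nijholt (1982) for LR-regular grammars.

**Lemma 4.** *Equality of lookahead languages is decidable.*

**Proof.** Let the languages be $g_j^{-1}(D_j)$ for $j=1,2$, and check the empty string separately. Make $g_j$ total by sending the strings outside its domain to a fresh symbol. The product of unambiguous transducers for $g_1$ and $g_2$ has exactly one successful path for each nonempty input. The successful paths whose $j$th output lies in $D_j$ form a deterministic context-free language, by closure under inverse morphisms and intersection with regular sets. The given languages are equal exactly when these two path languages are. Equality of deterministic context-free languages is decidable (Sénizergues, 2001). ∎

**Proposition 3.** *It is decidable whether a finite automaton $F$ is a skeleton of a pushdown automaton $R$. If it is, then $L(R)$ is effectively a lookahead language.*

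**Proof.** The condition $B\in T(q)$ is a reachability property in the product of $R$ with an automaton for $A^{-1}(B)$. Predecessor sets of regular sets of pushdown states are effectively regular (Bouajjani, Esparza and Maler, 1997). So, for each rule and each $B$, the states from which that rule leads to some $q'$ with $B\in T(q')$ form a regular set.

Store in every stack cell the states that automata for these sets reach on the stack below it, as in Esparza, Kučera and Schwoon (2003). This preserves the reachable part of $R$ up to isomorphism. We may thus assume that the head of a state determines the type of the result of every applicable rule.

Equation (2) now depends only on the rule used and on $y'$. A certificate is then a family of $|Y|$ sets of reachable states subject to first-order conditions on the graph of $R$, labeled by heads and rules. Its existence is decidable, since pushdown graphs have a decidable monadic second-order theory (Muller and Schupp, 1985). By Theorem 1, it remains to decide coherence.

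Define a rational function $f$ by $f(\epsilon)=\epsilon$ and $f(\sigma v)=(\sigma,A(v))f(v)$. Let $D$ be the following deterministic pushdown automaton on the states of $R$. On the letter $(\sigma,B)$, it applies the first applicable $\sigma$-rule whose result has $B$ in its type, and it blocks if there is none. Put
$$M(q)=\{w\mid D\text{ can read }f(w)\text{ from }q\}\subseteq L(q).$$
We claim that coherence is equivalent to the following condition.

- **(E)** For every step $q\xrightarrow{\sigma}q'$ of $R$ with $q$ reachable, and every $v$ with $A(v)\in T(q')$, we have $v\in M(q')$ if and only if $\sigma v\in M(q)$.

Suppose that $R$ is coherent. If $q$ is reachable and $\sigma v\in L(q)$, then $D$ moves on $(\sigma,A(v))$ to a state whose type contains $A(v)$. By coherence, this state can execute $v$. Induction on the length gives $M(q)=L(q)$ for all reachable $q$. Condition (E) now follows from coherence.

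Suppose that (E) holds. Take a run on $s$ from $q_0$ to $q$, and let $A(w)=A(v)$ for some $v\in L(q)$. If $p$ is a state on the run and $s'$ is the remaining part of $s$, then $A(s'w)=A(s'v)\in T(p)$. So (E) applies at every step and gives
$$w\in M(q)\iff sw\in M(q_0).$$
Taking $w=\epsilon$ shows that $K\subseteq M(q_0)$. Hence $sw\in K$ implies $w\in M(q)\subseteq L(q)$, which is coherence.

Condition (E) is an equality of two languages. Both consist of words $\rho\#rv$, where $\rho$ is a sequence of rules leading from $q_0$ to some $q$, the rule $r$ performs a step $q\xrightarrow{\sigma}q'$, and $A(v)\in T(q')$. The first language requires $v\in M(q')$, and the second requires $\sigma v\in M(q)$.

Apply the rational function $\rho\#rv\mapsto\rho\#rf(\sigma v)$, where $\sigma$ is the label of $r$. A deterministic pushdown automaton can then execute $\rho$ and check the conditions on $r$ and $A(v)$ from the head. For the first language it executes $r$ and runs $D$ on $f(v)$. For the second it runs $D$ on $f(\sigma v)$. Both are thus lookahead languages, and Lemma 4 decides (E).

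Finally, under coherence $K=M(q_0)$, which is a lookahead language. ∎

**Proof of Theorem 3.** (Sufficiency) Decide (B) by Proposition 3 with $F=G$. If it holds, then $K\subseteq L(G)$ is a lookahead language. Let $P$ project onto the events with kinds in $V$. We use two rational functions with domain $L(G)$.

The function $g$ deletes the longest suffix of uncontrollable events. Since $K$ is prefix-closed, (C) is equivalent to $K=g^{-1}(K)$.

For the second function, take a regular cross-section $L'\subseteq L(G)$ for $P$. Let $h(s)$ be the string of $L'$ with the same projection as $s$. Then $K=h^{-1}(K)$ says that two strings of $L(G)$ with equal projections are both in $K$ or both outside it. This is normality (Lin and Wonham, 1988).

Normality is necessary for the existence of supervisors. Indeed, $P$ retains all controllable events and everything that a controller observes. So membership of $s$ in $E$ depends only on $P(s)$, and $K=L(G)\cap E$.

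Conversely, normality gives $P(K_\sigma^+)\cap P(K_\sigma^-)=\emptyset$. Every controllable $\sigma$ has a controller with $P_i=P$, so (O) follows. Thus, under (B), supervisors exist exactly when $K=g^{-1}(K)=h^{-1}(K)$. Lemma 4 decides this.

(Necessity) Let $W=\Delta^*e$, where $e\notin\Delta$ is an end marker. All these events are observed by all supervisors and controlled by none. The usual encoding of Post's correspondence problem gives languages $K_1,K_2\subseteq W$ whose disjointness is undecidable. Each is recognized by a deterministic pushdown automaton without silent moves, which reads every string of $W$ and shows membership in its control state.

Below, $L(G)$ and $K$ are the prefix closures of the sets described, and all states are marked. Named events are fresh and distinct unless stated otherwise. The first event tells $R$ which of the two recognizers, if any, to run, so $G$ and $R$ can be taken deterministic. Conditions (B) and (C) hold by construction, and (O) is trivial for events that $R$ never forbids. We show that (O) holds exactly when $K_1\cap K_2=\emptyset$.

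*Case 1: for some controllable kind, no controller's view contains the views of all its controllers.* Let $\sigma$ have this kind. Each controller of $\sigma$ misses a kind seen by another one. Choose a minimal set of events $a_1,\dots,a_k$, each seen by some controller of $\sigma$, such that every controller misses at least one of them. Then $k\ge2$. By minimality, for each $j$ some controller $i_j$ sees all these events except $a_j$. Put
$$U=\{\epsilon,a_1,\dots,a_k\}W,\qquad Z=a_1K_1\cup\{a_2,\dots,a_k\}K_2.$$
The plant is given by $U\sigma$. The specification is given by $U\cup Z\sigma$ if $\sigma\in\Sigma_{ce}$, and by $U\cup(U\setminus Z)\sigma$ if $\sigma\in\Sigma_{cd}$. In either case (O) says that, for each string of $U\setminus Z$, some controller distinguishes it from all strings of $Z$.

If $w\in K_1\cap K_2$, every controller confuses $w\in U\setminus Z$ with some $a_jw\in Z$. Now let $K_1\cap K_2=\emptyset$, and take a string of $U\setminus Z$ whose part in $W$ is $w$. It is distinguished from $Z$ by $i_2$ if $w\in K_1$, by $i_1$ if $w\in K_2$, and by every controller otherwise.

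If Case 1 does not apply, each controllable kind $\kappa$ has a largest view $V_\kappa$ among its controllers, and $V$ is the union of these views. Since $\Pi$ is not centralized, one of two cases remains. In both, the plant and the specification are given, respectively, by
$$W\sigma\tau\cup aW\sigma'\tau\qquad\text{and}\qquad W\cup aW\cup K_1\sigma\tau\cup aK_2\sigma'.$$

*Case 2: $V_\kappa\not\subseteq V_\lambda$ for some $\kappa,\lambda$.* Let $\sigma=\sigma'$ have kind $\kappa$, let $\tau$ have kind $\lambda$, and let $a$ have a kind in $V_\kappa\setminus V_\lambda$. Some controller of $\sigma$ sees $a$, so (O) holds for $\sigma$.

*Case 3: some controllable kind lies outside $V$.* Give this kind to $a,\sigma,\sigma'$ and $\tau$. The decisions on $\sigma$ and $\sigma'$ depend only on the string in $W$, so (O) holds for both.

In these two cases $K_\tau^+=K_1\sigma$ and $K_\tau^-=aK_2\sigma'$. Every controller of $\tau$ confuses $w\sigma$ with $aw'\sigma'$ exactly when $w=w'$. For either fusion rule, (O) therefore holds for $\tau$ exactly when $K_1\cap K_2=\emptyset$. ∎

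**Remark 2.** For centralized patterns the supervisors are computable when they exist. A controller with view $V$ enables $\sigma$ after the observation $o$ exactly when $o\sigma\in P(K)$, which is a context-free membership test. The other controllers always enable $\sigma$ if $\sigma\in\Sigma_{ce}$, and never if $\sigma\in\Sigma_{cd}$. The test $K=h^{-1}(K)$ also decides normality of any prefix-closed deterministic context-free sublanguage of a finite plant.

## 7. Coarser Equivalences

The procedures above use (B) to obtain a tractable description of $K$. The next theorem shows that mutual simulation cannot replace it.

**Theorem 4.** *Let $\approx$ be an equivalence on automata with all states marked that is implied by mutual simulation and implies equality of generated languages. With $\approx$ in place of $\cong$, the control problem is undecidable for net specifications and for pushdown specifications. This holds for a one-state plant and one supervisor that observes every event.*

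**Proof.** We use automata $N_1,N_2$ for which $L(N_1)\subseteq L(N_2)$ is undecidable, and such that $N_2$ has a strategy that follows every string of $L(N_2)$ one event at a time.

In the pushdown case, take deterministic automata for the prefix closures of $W\cup K_1h$ and $W\cup(W\setminus K_2)h$. Here $W,K_1,K_2$ are as above and $h$ is a fresh event. Inclusion holds exactly when $K_1\cap K_2=\emptyset$.

For nets, we use the weak simulation of a two-counter machine due to Jančar (1995); see also Bose, Purser and Totzke (2023). The net $N_1$ has a distinctly labeled transition for each branch of each instruction. Zero branches do not test their counter, and $h$ signals halting.

The net $N_2$ is a copy without the halting transition. For each zero branch it has a second, equally labeled transition, which needs a token on the tested counter and leads to a state allowing all events forever. Its strategy is to take such a transition whenever possible. Every string of $N_1$ containing an incorrect zero branch lies in $L(N_2)$, and a correct computation lies in $L(N_2)$ unless it contains $h$. So inclusion holds exactly when the machine does not halt.

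Take fresh events $a$ and $u$, with $u$ the only uncontrollable event. Obtain $N_2^u$ by adding a $u$-loop at every state of $N_2$. The initial state of $R$ has a $u$-loop and $a$-transitions to the initial states of $N_1$ and $N_2^u$. The plant has one state and allows every event.

If $w\in L(N_1)\setminus L(N_2)$, then $aw\in K$ and $awu\notin K$, so no supervisor achieves the language $K$. Otherwise $K=u^*\cup u^*aL(N_2^u)$ is controllable, and some supervisor yields the deterministic system $x_0|K$. This system simulates $R$. Conversely, $R$ simulates it by entering $N_2^u$ and following the strategy. ∎

## 8. Illustrative Example

Consider a production cell in which $b$ opens a batch and $a_1,a_2$ load two sorts of parts. Each batch is routed nondeterministically to storage or to an assembly station. In the latter case no further batch is opened, and $c$ assembles a product. The plant has two marked states. The initial state $0$ has loops on $a_1,a_2,b$ and a $b$-transition to state $1$, which has loops on $a_1,a_2,c$.

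The specification adds two unbounded buffers, initially empty, and has all states marked. In state $1$, the event $a_i$ adds a token to buffer $i$, and $c$ removes one token from each buffer. Supervisor $i$ observes $\{b,a_i,c\}$ and controls $c$.

Under conjunctive fusion, let supervisor $i$ enable $c$ when it has seen more events $a_i$ than events $c$ since the last $b$. Whenever the plant is in state $1$, this difference equals the content of buffer $i$. So the supervised system is bisimilar to $R$. Under disjunctive fusion (O) fails, because $ba_1a_2\in K_c^+$ while $ba_1,ba_2\in K_c^-$.

Although (B) holds, $det(R)$ cannot be realized as a net. The language $K$ is a variant of an example of Czerwiński and Hofman (2022). Suppose that a deterministic net with $d$ places generates it, and consider the markings reached by strings without $c$. Let $J$ be a maximal set of places that are simultaneously unbounded on these markings. By maximality, there is $r\ge1$ such that each of these markings with at least $r$ tokens on every place of $J$ has fewer than $r$ on every other place.

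Take one such marking with sufficiently many tokens on $J$, and read $b(a_1a_2)^k$ for $0\le k\le r^d$. Two of the resulting markings, for some $k<k'$, agree outside $J$. The second allows $c^{k'}$, and hence so does the first. This contradicts the definition of $K$.

## 9. CONCLUSIONS

For nets and pushdown automata without silent transitions, the bisimilarity condition of Sun, Lin and Chen can be decided against a finite plant without determinizing the specification. For net specifications, this makes control by deterministic supervisors Ackermann-complete in all three architectures. For pushdown specifications, it gives decidability for exactly the centralized patterns of Definition 4. With language or simulation equivalence, both problems are undecidable even under full observation. The exact complexity of the decidable pushdown case, and the treatment of silent transitions, are left open.
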